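\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\un}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\mathsf{v}(#1)}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\aconv}{\mathsf{absconv}}
\newcommand{\cd}{\mathsf{cd}}
\newcommand{\tr}{\mathsf{tr}}

\title{Random projections of optimal size for conic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants and for every symmetric cone, how many random combinations of the equality constraints of a conic program are needed to preserve its optimal value with accuracy $\eps$. In the setting of Liberti, Poirion and Vu, $O(1/\eps)$ combinations suffice in place of $O(\eps^{-2}\log m)$, with a smaller error term and with no further assumption on the random matrix. The matching lower bounds hold even for combinations that depend on the constraints. We also determine the optimal number for every compact convex domain, and show that sub-Gaussian matrices attain it.
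\end{abstract}

\section{Introduction}
\label{s:intro}
This paper is about the size of Random Projections (RP) for Symmetric Conic Programming (SCP), which covers Linear (LP), Second-Order Cone (SOCP) and Semidefinite Programming (SDP). The original problem $(P)$ has $m$ equality constraints $Ax=b$, and its variable lies in a symmetric cone, with a bound $\theta$ on its size. The projected problem $(P_T)$ keeps only the $d$ combinations $TAx=Tb$. We ask how small $d$ can be if the optimal values $\val{P}$ and $\val{P_T}$ are to remain close.

Liberti, Poirion and Vu \cite[Thm.~3.5]{lpv}, extending their work on LP \cite{vpl}, proved that $d=O(\eps^{-2}\log m)$ rows give, with high probability,
\begin{equation}
\val{P_T}\ge\val{P}-\eps\|y^*\|\Big(\theta\max_{\|y\|_\infty\le1}\|A^\top y\|+\|b\|\Big),
\label{eq:old}
\end{equation}
where $y^*$ is a dual optimum. We study the guarantee
\begin{equation}
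\val{P}\ge\val{P_T}\ge\val{P}-\eps\,\theta\,\|A\|_F\|y^*\|,
\label{eq:goal}
\end{equation}
where $\|A\|_F$ is the Frobenius norm. It implies Eq.~\eqref{eq:old}, because $\|A\|_F^2$ is the average of $\|A^\top y\|^2$ over $y\in\{\pm1\}^m$.

We associate to each symmetric cone and inner product an explicit number $\Delta(\eps)$, defined in Eq.~\eqref{eq:delta}. Every RP with $O(1+\Delta(\eps))$ rows achieves Eq.~\eqref{eq:goal} (Thm.~\ref{thm:opt}). No way of choosing $T$ without knowing the objective does better by more than a constant factor (Thm.~\ref{thm:size}). For the inner product defined in \cite{lpv}, every symmetric cone has $\Delta(\eps)\le1/\eps$. For the usual trace inner product and $\eps\le1$, the optimal number of rows has the following order.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Class & Cone & Optimal order of $d$\\ \hline
LP & $\R^n_+$ & $\min\{n,\ 1/\eps\}$\\
SOCP & $N$ Lorentz cones of dimension $q$ & $\min\{Nq,\ \sqrt q/\eps,\ 1/\eps^2\}$\\
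SDP & positive semidefinite $q\times q$ matrices & $\min\{q^2,\ \sqrt q/\eps,\ 1/\eps^2\}$\\ \hline
\end{tabular}
\end{center}
We also answer the question for an arbitrary compact convex domain. There the optimal $d$ is, up to constants, the largest dimension in which an orthogonal projection of the domain contains a cube of side $8\eps$.

To our knowledge, the sharpest earlier guarantee for this problem is due to Dey and Xu \cite[Thm.~3.2]{dx}. For Gaussian $T$ and a convex domain $S$, its leading term is of order $\|y^*\|\,w(AS)/\sqrt d$, where $w$ is the Gaussian width. Like those of \cite{lpv,vpl}, it decreases as $d^{-1/2}$, whereas ours decreases as $d^{-1}$. For an LP with columns $a_j$, the width is at least $\theta\max_j\|a_j\|/\sqrt{2\pi}$, so our bound is the smaller one once $d$ exceeds a constant times $\|A\|_F^2/\max_j\|a_j\|^2$. The width bound can be smaller on other instances, and Thm.~\ref{thm:convex} attains the better of the two. Vu et al.\ \cite{rank} give lower bounds on the loss caused by Gaussian projections of LPs, under rank conditions. Our lower bounds apply to every domain and every matrix $T$. Inequality constraints \cite{plt,dx} and projections of the matrix variable \cite{gpst} are different problems, which we do not treat.

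Geometrically, we bound random sections of a linear image of the domain. That convex hulls of few or rapidly shrinking vectors have small sections or small entropy is classical \cite{cp,bp,ckp}. Gaussian sections of ellipsoids, $\ell_p$-ellipsoids and general convex bodies are estimated in \cite{hknpu,hps,gltv} by treating a few long directions separately, a device we also use. In particular, \cite[Thm.~A]{hps} and \cite[Thm.~1.1]{gltv} can be used to obtain the rate $\sqrt{\log d}/d$ for LP with Gaussian $T$. Our results have no logarithmic loss, are sharp for each cone, and apply to the whole class of matrices allowed in \cite{lpv}, which is the following.

\begin{defn}
\label{defn:rp}
A random $d\times m$ matrix $T$ is a RP, with constants $c_0,\mathcal C>0$, if for all $v\in\R^m$ and $\eta\in(0,1)$,
\[\Prob\big[(1-\eta)\|v\|^2\le\|Tv\|^2\le(1+\eta)\|v\|^2\big]\ge1-c_0e^{-\mathcal C\eta^2d}.\]
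\end{defn}

We only use $\eta=1/3$. Say that $T$ \emph{preserves} $v$ if $\frac34\|v\|\le\|Tv\|\le\frac54\|v\|$. A fixed vector fails to be preserved with probability at most
\[\delta=c_0e^{-\mathcal Cd/9}.\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. The next fact is standard.

\begin{prop}
\label{prop:sub}
Let $V\subset\R^m$ be a subspace of dimension at most $q$. With probability at least $1-13^q\delta$, we have $\|v\|\le2\|Tv\|$ for all $v\in V$.
\end{prop}
\begin{proof}
The unit sphere of $V$ has a $\frac16$-net with at most $13^q$ points. If $T$ preserves all of them, then $\|T|_V\|\le\frac54/(1-\frac16)=\frac32$. Each unit $v\in V$ then has $\|Tv\|\ge\frac34-\frac16\cdot\frac32=\frac12$.
\end{proof}

Sect.~\ref{s:scp} collects the algebraic background and defines $\Delta(\eps)$. Sect.~\ref{s:rp} proves approximate feasibility and optimality for SCPs, and Sect.~\ref{s:convex} does so for convex domains. Sect.~\ref{s:lower} contains the lower bounds, and Sect.~\ref{s:retr} deals with solution retrieval.

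\section{SCPs and Jordan algebras}
\label{s:scp}
A symmetric cone is the cone of squares of a finite-dimensional formally real Jordan algebra $(\E,\circ)$. We write $n=\dim\E$, $\un$ for the unit, and $x\succeq0$ when $x$ is a square. The structural facts recalled in this section are in \cite[Ch.~III--V]{fk}.

\subsection{Simple algebras and inner products}
The algebra is a direct sum $\E_1\oplus\dots\oplus\E_N$ of simple ideals, which we call \emph{blocks}. Let $r_j$ be the rank of $\E_j$, and let
\[\kappa_j=\dim(\E_j)/r_j\ge1.\]
Thus $\kappa_j$ equals $1$ for a non-negative variable, $q/2$ for a Lorentz cone of dimension $q$, and $(q+1)/2$ for real symmetric $q\times q$ matrices. The associative inner products on $\E$ are
\[\langle x,y\rangle=\sum_{j\le N}\omega_j\,\tr(x_j\circ y_j),\qquad\omega_j>0,\]
where $\tr$ is the sum of the eigenvalues. We fix any one of them. The trace inner product has $\omega_j=1$. The one defined in \cite{lpv}, namely the trace of the operator of multiplication by $x\circ y$, has $\omega_j=\kappa_j$.

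For $\eps>0$ we define
\begin{equation}
\Delta(\eps)=\max\Big\{\sum_{j\le N}\sum_{i\le r_j}t_{ji}\ \Big|\ 0\le t_{ji}\le\kappa_j,\quad\sum_{j\le N}\sum_{i\le r_j}\sqrt{\omega_jt_{ji}}\le\frac1\eps\Big\}.
\label{eq:delta}
\end{equation}

\begin{lem}
\label{lem:delta}
We have $\Delta(\eps/s)\le s^2\Delta(\eps)$ for $s\ge1$, and
\[\Delta(\eps)\le\min\Big\{n,\ \frac1\eps\max_j\sqrt{\frac{\kappa_j}{\omega_j}},\ \frac1{\eps^2\min_j\omega_j}\Big\}.\]
If all blocks have the same $\kappa_j=\kappa$ and $\omega_j=\omega$, then $\Delta(\eps)$ is at least half of this minimum.
\end{lem}
\begin{proof}
For the first claim, divide a feasible $t$ by $s^2$. The three upper bounds follow from $\sum_jr_j\kappa_j=n$, from $t_{ji}\le\sqrt{\kappa_jt_{ji}}$, and from $\sum t_{ji}\le(\sum\sqrt{t_{ji}})^2$. For the last claim, if $\eps\sqrt{\omega\kappa}\ge1$, set one variable to $1/(\omega\eps^2)$. Otherwise set $\lfloor1/(\eps\sqrt{\omega\kappa})\rfloor$ variables to $\kappa$, or all of them if there are fewer.
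\end{proof}

\subsection{The spectral and Peirce decompositions}
Let $\mathcal P_j$ be the compact set of primitive idempotents of $\E_j$. Each $p\in\mathcal P_j$ has $\|p\|^2=\langle\un,p\rangle=\omega_j$. A \emph{Jordan frame} of $\E_j$ consists of $r_j$ mutually orthogonal primitive idempotents. By the spectral theorem, every element of $\E_j$ is a linear combination of some Jordan frame. The coefficients are its eigenvalues, and they are non-negative exactly for the squares. Hence
\begin{equation}
\B:=\{x\succeq0\mid\langle\un,x\rangle\le1\}=\mathsf{conv}\big(\{0\}\cup\{p/\omega_j\mid j\le N,\ p\in\mathcal P_j\}\big).
\label{eq:base}
\end{equation}

A Jordan frame $p_1,\dots,p_{r_j}$ yields the orthogonal Peirce decomposition
\[\E_j=\bigoplus_i\R p_i\oplus\bigoplus_{i<l}V_{il},\qquad V_{il}=\{z\mid p_i\circ z=p_l\circ z=z/2\}.\]
If $r_j\ge2$, the spaces $V_{il}$ have a common dimension $\beta_j\ge1$, so $\kappa_j=1+\beta_j(r_j-1)/2$. For $1\le s<r_j$, the space $W=\bigoplus_{i\le s<l}V_{il}$ is the $\frac12$-eigenspace of multiplication by $p_1+\dots+p_s$. The Peirce multiplication rules give
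\begin{equation}
z\in W\quad\Rightarrow\quad z^2\perp W.
\label{eq:peirce}
\end{equation}
Finally, a block of rank at least $4$ is an algebra of Hermitian matrices over $\R$, $\mathbb C$ or $\mathbb H$, with $\beta_j=1,2,4$ respectively. We write $\aconv(S)=\mathsf{conv}(S\cup-S\cup\{0\})$.

\begin{lem}
\label{lem:net}
There is $\mathcal N_j\subset\mathcal P_j$ with $|\mathcal N_j|\le e^{9\kappa_j}$ and $\mathcal P_j\subset2\,\aconv(\mathcal N_j)$.
\end{lem}
\begin{proof}
The set $U=\aconv(\mathcal P_j)$ is the unit ball of a norm $\|\cdot\|_U$ on $\E_j$. It suffices to find a $\frac12$-net $\mathcal N_j$ of $\mathcal P_j$ in this norm. Indeed, then $U\subset\aconv(\mathcal N_j)+\frac12U$, and comparing support functions gives $U\subset2\,\aconv(\mathcal N_j)$.

If $r_j\le3$, the volume bound gives a net of size at most $5^{\dim\E_j}\le5^{3\kappa_j}$. If $r_j\ge4$, the primitive idempotents are the matrices $uu^*$, where $u$ is a unit vector in a space of real dimension $\beta_jr_j\le4\kappa_j$. The matrix $uu^*-vv^*$ has at most two non-zero eigenvalues $\pm\mu$, with $\mu^2=1-|u^*v|^2\le\|u-v\|^2$. So $\|uu^*-vv^*\|_U\le2\|u-v\|$, and a $\frac14$-net of the sphere gives a net of size at most $9^{4\kappa_j}\le e^{9\kappa_j}$.
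\end{proof}

\subsection{The original and projected problems}
Let $A:\E\to\R^m$ be given by $Ax=(\langle A_i,x\rangle)_{i\le m}$, so that $\|A\|_F^2=\sum_i\|A_i\|^2$. We assume $A\ne0$ and $\theta>0$. For a non-empty compact convex set $X\subset\E$, consider
\begin{align*}
&\min\{\langle c,x\rangle\mid Ax=b,\ x\in\theta X\},\tag{$P$}\\
&\min\{\langle c,x\rangle\mid TAx=Tb,\ x\in\theta X\}.\tag{$P_T$}
\end{align*}
When $(P)$ is feasible, we call $y^*\in\R^m$ a \emph{multiplier} if
\begin{equation}
\forall x\in\theta X\qquad\langle c,x\rangle+{y^*}^\top(b-Ax)\ge\val P.
\label{eq:mult}
\end{equation}
The SCP of \cite{lpv} is the case $X=\B$, with dual
\[\max\{b^\top y-\theta\nu\mid A^\top y-\nu\un\preceq c,\ \nu\ge0\}.\tag{$D$}\]
It is assumed there that $(D)$ has an optimum $(y^*,\nu^*)$ with no duality gap. Then $y^*$ is a multiplier, since $\langle c-A^\top y^*,x\rangle\ge-\nu^*\theta$ on $\theta\B$.

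\section{Random projection of SCP constraints}
\label{s:rp}
In this section $X=\B$ and $T$ is any RP. The proofs in \cite{lpv,dx} project a dual solution, and so they need inner products to be preserved with accuracy $\eps$. We show instead that every feasible point of $(P_T)$ has a small residual $Ax-b$. Constant distortion is enough for this.

\subsection{Approximate feasibility}
Defn.~\ref{defn:rp} says nothing about $\|Tv\|$ on the event that $v$ is not preserved, and a union bound over all coordinates or blocks would bring the dimension back. The first lemma avoids this by testing $T$ on one Gaussian vector. Related estimates, under moment or rank-dependent assumptions, appear in \cite{cnw}.

\begin{lem}
\label{lem:op}
Let $B$ be a linear map from a Euclidean space to $\R^m$, and let $k\ge1$. Then
\[\Prob\big[\|TB\|\le4\big(\|B\|+\|B\|_F/\sqrt k\big)\big]\ge1-e^{3k}\delta.\]
\end{lem}
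\begin{proof}
Let $g$ be a standard Gaussian vector independent of $T$. Fix a value of $T$ violating the inequality, and let $u$ be a top right singular vector of $TB$. We have
\[\Prob\big[|\langle g,u\rangle|\ge\sqrt k\big]\ge\sqrt{2/\pi}\,e^{-(\sqrt k+1)^2/2}\ge\sqrt{2/\pi}\,e^{-2k}.\]
By Gaussian concentration, $\|Bg\|\le\|B\|_F+3\sqrt k\|B\|$ except with probability $e^{-9k/2}$. Both events therefore occur with probability at least $e^{-3k}$, and then
\[\|TBg\|\ge\sqrt k\,\|TB\|>4\big(\sqrt k\|B\|+\|B\|_F\big)\ge\tfrac54\|Bg\|.\]
On the other hand, for each fixed $g$ the vector $Bg$ fails to be preserved with probability at most $\delta$. Fubini's theorem gives the claim.
\end{proof}

The second lemma is a weighted form of Maurey's empirical method \cite{pisier}. The use of that method to pass from sparse vectors to all vectors appears in \cite{oliveira}.

\begin{lem}
\label{lem:maurey}
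Let $k\ge1$ and $\tau>0$, and let $H\subset\R^m$ be a subspace of dimension at most $k$. Suppose that $a_1,\dots,a_M\in\R^m$ and $\ell_1,\dots,\ell_M\in[1,k]$ satisfy
\[\sum_ie^{-\ell_i}\le k\qquad\text{and}\qquad\forall i\quad\ell_i\|a_i\|^2\le k\tau^2.\]
With probability at least $1-e^{18k}\delta$, every $v\in H+\aconv\{a_1,\dots,a_M\}$ satisfies $\|v\|\le2\|Tv\|+7\tau$.
\end{lem}
\begin{proof}
Call $J\subset\{1,\dots,M\}$ \emph{cheap} if $\ell(J):=\sum_{i\in J}\ell_i\le4k$. A cheap set has at most $4k$ elements. The number of cheap sets is at most
\[\sum_Je^{4k-\ell(J)}=e^{4k}\prod_i(1+e^{-\ell_i})\le e^{5k}.\]
Also $M\le ke^k\le e^{2k}$. By Prop.~\ref{prop:sub}, outside an event of probability $(e^{5k}13^{5k}+e^{2k})\delta\le e^{18k}\delta$, the matrix $T$ preserves every $a_i$, and $\|v'\|\le2\|Tv'\|$ holds on $H+\mathsf{span}\{a_i\mid i\in J\}$ for every cheap $J$. Fix such a $T$.

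Write $v=h+\sum_i\lambda_ia_i$ with $h\in H$ and $\sum_i|\lambda_i|\le1$. Put each $i$ in a random set $J$ independently, with probability $\pi_i=\min\{1,k|\lambda_i|/\ell_i\}$, and let $v'=h+\sum_{i\in J}\lambda_ia_i/\pi_i$. Then $\Ex\,\ell(J)\le k$ and $\Ex\,v'=v$, and
\[\Ex\|v-v'\|^2\le\sum_{0<\pi_i<1}\frac{\lambda_i^2\|a_i\|^2}{\pi_i}\le\sum_i|\lambda_i|\frac{\ell_i\|a_i\|^2}k\le\tau^2.\]
In the same way, $\Ex\|T(v-v')\|^2\le(5\tau/4)^2$. We apply Markov's inequality three times, each with failure probability at most $1/4$. This gives a cheap $J$ with $\|v-v'\|\le2\tau$ and $\|T(v-v')\|\le5\tau/2$. Hence $\|v\|\le2\|Tv'\|+2\tau\le2\|Tv\|+7\tau$.
\end{proof}

\begin{prop}
\label{prop:main}
Let $k>2\Delta(\eps)$ be an integer, and let $H_0\subset\R^m$ be a subspace of dimension at most $k$. With probability at least $1-e^{181k}\delta$,
\[\forall v\in H_0+A(\aconv(\B))\qquad\|v\|\le2\|Tv\|+39\,\eps\|A\|_F.\]
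\end{prop}
\begin{proof}
By homogeneity we may assume $\|A\|_F=1$. We divide the blocks into three types:
\begin{itemize}
\item[(I)] $\eps^2k\omega_j\ge1$;
\item[(II)] $\eps^2k\omega_j<1$ and $\kappa_j>\eps^2k^2\omega_j$;
\item[(III)] $\eps^2k\omega_j<1$ and $\kappa_j\le\eps^2k^2\omega_j$.
\end{itemize}
For a block of type II or III, the point whose only non-zero entry is $t_{j1}=\min\{k,\kappa_j\}$ is feasible in Eq.~\eqref{eq:delta}. Since $\Delta(\eps)<k/2$, such a block has $\kappa_j<k/2$.

We claim that the blocks of type II have total dimension less than $k/2$. If not, set their variables $t_{ji}$ to $\kappa_j$ one at a time, until the sum first reaches $k/2$. The sum is then less than $k$. Since $\sqrt{\omega_j\kappa_j}<\kappa_j/(\eps k)$ for these blocks, the resulting point is feasible in Eq.~\eqref{eq:delta}. This contradicts $\Delta(\eps)<k/2$.

Let $H$ be spanned by $H_0$, by the spaces $A\E_j$ for $j$ of type II, and by the top $\min\{k,m\}$ left singular vectors of $A$. Then $\dim H\le3k$. Let $B$ be $A$ followed by the orthogonal projection onto $H^\perp$, and let $B_j$ be its restriction to $\E_j$. We have
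\[\|B\|\le k^{-1/2},\qquad\sum_j\|B_j\|_F^2\le1,\qquad B_j=0\ \text{ for type II}.\]
In view of Eq.~\eqref{eq:base}, we examine the vectors $Bp/\omega_j$ with $p\in\mathcal P_j$. Recall that $\|p/\omega_j\|=\omega_j^{-1/2}$.

\emph{Type I.} By Lemma~\ref{lem:op}, $\|TB\|\le8/\sqrt k$ except with probability $e^{3k}\delta$. Since $\omega_j^{-1/2}\le\eps\sqrt k$, we obtain
\begin{equation}
\|Bp/\omega_j\|\le\eps,\qquad\|TBp/\omega_j\|\le12\eps.
\label{eq:small}
\end{equation}

\emph{Type III with $\|B_j\|_F<1/k$.} Collect these blocks into groups, closing a group as soon as its sum of $\|B_j\|_F^2$ reaches $1/k^2$. There are at most $k^2+1$ groups, and the restriction of $B$ to each has Frobenius norm at most $\sqrt2/k$. Apply Lemma~\ref{lem:op} to each group, with parameter $1$. Except with probability $(k^2+1)e^3\delta$, all these blocks have $\|TB_j\|\le8\sqrt2/k<12/k$. Since $1\le\kappa_j\le\eps^2k^2\omega_j$, we have $\omega_j^{-1/2}\le\eps k$, so Eq.~\eqref{eq:small} holds again.

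\emph{Type III with $\|B_j\|_F\ge1/k$.} Let $\mu_j=\min\{1,k\|B_j\|_F^2\}$. Then $1/k\le\mu_j\le1$, $\sum_j\mu_j\le k$ and $\|B_j\|^2\le\mu_j/k$. Let $\mathcal A$ be the family of vectors $a=2Bp/\omega_j$, where $j$ ranges over these blocks and $p\in\mathcal N_j$. By Lemma~\ref{lem:net}, $Bp/\omega_j\in\aconv(\mathcal A)$ for all such $j$ and all $p\in\mathcal P_j$. Give each vector from block $j$ the weight
\[\ell=9\kappa_j+\ln(1/\mu_j)\in[1,10k].\]
Then $\sum_{\mathcal A}e^{-\ell}\le\sum_j\mu_j\le k$, and
\[\ell\|a\|^2\le\frac4{k\omega_j}\Big(9\kappa_j\mu_j+\mu_j\ln\frac1{\mu_j}\Big)\le\frac{40\kappa_j}{k\omega_j}\le10k(2\eps)^2.\]
We apply Lemma~\ref{lem:maurey} with parameters $10k$ and $\tau=2\eps$. Except with probability $e^{180k}\delta$, every $v_1\in H+\aconv(\mathcal A)$ satisfies $\|v_1\|\le2\|Tv_1\|+14\eps$.

The three failure probabilities add up to at most $e^{181k}\delta$. Suppose that none of the failures occurs. Since $A-B$ takes values in $H$, Eq.~\eqref{eq:base} and \eqref{eq:small} let us write any $v$ in the statement as $v_1+v_2$, with $v_1\in H+\aconv(\mathcal A)$, $\|v_2\|\le\eps$ and $\|Tv_2\|\le12\eps$. Therefore $\|v\|\le2\|Tv_1\|+15\eps\le2\|Tv\|+39\eps$.
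\end{proof}

\begin{thm}
\label{thm:feas}
There is a constant $C$, depending only on $\mathcal C$, such that if $d\ge C(1+\Delta(\eps))$ then, with probability at least $1-c_0e^{-\mathcal Cd/18}$,
\begin{equation}
\forall x\in\theta X\qquad\|Ax-b\|\le2\|T(Ax-b)\|+\eps\theta\|A\|_F.
\label{eq:res}
\end{equation}
On this event, $(P_T)$ is infeasible whenever the distance from $b$ to $\theta AX$ exceeds $\eps\theta\|A\|_F$.
\end{thm}
\begin{proof}
Apply Prop.~\ref{prop:main} to $v=(Ax-b)/\theta$, with accuracy $\eps/39$, $H_0=\R b$ and $k=\lfloor2\Delta(\eps/39)\rfloor+1$. By Lemma~\ref{lem:delta}, $k\le2\cdot39^2\Delta(\eps)+1$, so $181k\le\mathcal Cd/18$ for a suitable $C$. For the last claim, a feasible point of $(P_T)$ has $T(Ax-b)=0$.
\end{proof}

In \cite[Thm.~3.2]{lpv}, infeasibility is measured by a certificate $(\hat y,\hat\nu)$ with $\hat\nu\ge0$, $A^\top\hat y\preceq\hat\nu\un$ and $b^\top\hat y-\theta\hat\nu=1$. Such a certificate gives $\hat y^\top(b-Ax)\ge1$ on $\theta\B$. Our distance condition therefore holds as soon as $\eps\theta\|A\|_F\|\hat y\|<1$.

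\subsection{Approximate optimality}
\begin{thm}
\label{thm:opt}
Let $(P)$ be a feasible SCP, and let $T$ be any RP with $d\ge C(1+\Delta(\eps))$ rows. With probability at least $1-c_0e^{-\mathcal Cd/18}$, simultaneously for all objectives $c$ and all their multipliers $y^*$,
\[\val P\ge\val{P_T}\ge\val P-\eps\,\theta\,\|A\|_F\|y^*\|.\]
For the inner product of \cite{lpv}, it suffices that $d\ge C(1+1/\eps)$, whatever the cone.
\end{thm}
\begin{proof}
The problem $(P_T)$ is a relaxation of $(P)$ with a compact feasible set. Let $x_T$ be an optimum of it. On the event of Thm.~\ref{thm:feas}, which does not involve $c$, we have $\|Ax_T-b\|\le\eps\theta\|A\|_F$. By Eq.~\eqref{eq:mult}, $\langle c,x_T\rangle\ge\val P-\|y^*\|\,\|Ax_T-b\|$. The last claim is Lemma~\ref{lem:delta} with $\omega_j=\kappa_j$.
\end{proof}

Prop.~\ref{prop:main} gives two refinements. First, one sample of $T$ serves all feasible right hand sides $b=Ax_0$, with $2\eps$ in place of $\eps$, because $(x-x_0)/(2\theta)\in\aconv(\B)$. Second, if $A'$ has rank $s$ and $d\ge C(1+s+\Delta(\eps))$, then $\|A\|_F$ can be replaced by $\|A-A'\|_F$: apply the proposition to $A-A'$, with $H_0=\R b+A'\E$.

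\section{Random projection over convex domains}
\label{s:convex}
Now let $X$ be any non-empty compact convex subset of a Euclidean space $\E$. This includes bounded conic programs over non-symmetric cones.

\begin{defn}
For $s>0$, the cube dimension $\cd_X(s)$ is the largest $q\ge0$ for which there are orthonormal $f_1,\dots,f_q\in\E$ such that $\{(\langle f_i,x\rangle)_{i\le q}\mid x\in X\}$ contains a translate of $[-s,s]^q$.
\end{defn}

This is the fat-shattering dimension of learning theory (see e.g.\ \cite{mv}), maximized over orthonormal coordinate systems.

We write $w(S)=\Ex\sup_{v\in S}g^\top v$ for the Gaussian width, and $B_2^k$ for the unit ball of $\R^k$. We call $T$ \emph{$K$-sub-Gaussian} if the rows of $\sqrt d\,T$ are independent, isotropic, and have sub-Gaussian norm at most $K$. We need two known results. The first is the matrix deviation inequality \cite{lmpv}: for such a $T$, any set $\Omega$ of unit vectors and any $u\ge0$,
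\begin{equation}
\Prob\Big[\sup_{v\in\Omega}\big|\|Tv\|-1\big|\le C_1K^2\frac{w(\Omega)+u}{\sqrt d}\Big]\ge1-2e^{-u^2},
\label{eq:dev}
\end{equation}
where $C_1$ is universal. The second is Gordon's form of the Dvoretzky--Milman theorem \cite{gordon}: if $L\subset\rho B_2^m$ is compact and $G$ is a $k\times m$ standard Gaussian matrix, then
\begin{equation}
\Prob\Big[\min_{\|u\|=1}\max_{v\in L}u^\top Gv\ge w(L)-\rho\sqrt k-2\rho\Big]\ge1-e^{-2}.
\label{eq:gordon}
\end{equation}
(Gordon's comparison with the process $\rho\,g^\top u+h^\top v$, for independent standard Gaussian $g$ and $h$, shows that the min-max has mean at least $w(L)-\rho\sqrt k$. The min-max is a $\rho$-Lipschitz function of $G$, so Gaussian concentration applies.)

Random sections are controlled by the width of the part of a set near a point \cite{ptj,mptj}. The next lemma bounds this local width by the cube dimension, uniformly in $A$.

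\begin{lem}
\label{lem:width}
Let $x_0\in X$, $\rho=\eps\|A\|_F$ and $L=A(X-x_0)\cap\rho B_2^m$. Then
\[w(L)\le12\rho\sqrt{1+\cd_X(4\eps)}.\]
\end{lem}
\begin{proof}
We may assume $\|A\|_F=1$. Let $q=1+\cd_X(4\eps)$, and suppose that $w(L)>12\eps\sqrt q$. Let $G$ be a $2q\times m$ standard Gaussian matrix. Since $\Ex\|GA\|_F^2=2q$, we have $\|GA\|_F^2\le4q$ with probability at least $1/2$. Moreover, $12\sqrt q-\sqrt{2q}-2\ge8\sqrt q$. By Eq.~\eqref{eq:gordon} and the convexity of $GL$, some value of $M=GA$ satisfies
\[\|M\|_F^2\le4q\qquad\text{and}\qquad M(X-x_0)\supset8\eps\sqrt q\,B_2^{2q}.\]
Thus $M$ has rank $2q$, and its $q$ smallest singular values $s_1,\dots,s_q$ lie in $(0,2]$. Let $u_i\in\R^{2q}$ and $f_i\in\E$ be corresponding orthonormal singular vectors, so that $M^\top u_i=s_if_i$.

For any $\xi\in[-1,1]^q$, the vector $4\eps\sum_is_i\xi_iu_i$ has norm at most $8\eps\sqrt q$, so it equals $M(x-x_0)$ for some $x\in X$. Taking inner products with $u_i$ gives $\langle f_i,x-x_0\rangle=4\eps\xi_i$ for all $i\le q$. Hence $\cd_X(4\eps)\ge q$, a contradiction.
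\end{proof}

\begin{thm}
\label{thm:convex}
There are $C,\gamma>0$, depending only on $K$, with the following property. If $T$ is $K$-sub-Gaussian and
\[d\ge C\Big(1+\min\Big\{\cd_X(4\eps),\ \frac{w(AX)^2}{\eps^2\|A\|_F^2}\Big\}\Big),\]
then Eq.~\eqref{eq:res} holds with probability at least $1-2e^{-\gamma d}$. On this event, if $(P)$ is feasible, Eq.~\eqref{eq:goal} holds for all objectives and all their multipliers.
\end{thm}
\begin{proof}
By scaling $b$ we may assume $\theta=1$. Let $v_0=Ax_0-b$ be the point of least norm in $S=AX-b$, with $x_0\in X$, and take $\rho$ and $L$ as in Lemma~\ref{lem:width}. By convexity, $\|v_0\|^2+\|v-v_0\|^2\le\|v\|^2$ for all $v\in S$.

Let $\Omega=\{v/\|v\|\mid v\in S,\ \|v\|>\rho\}$. If it is empty there is nothing to prove. For $v\in S$ with $\|v\|>\rho$, we have $\rho(v-v_0)/\|v\|\in L$, while $v_0/\|v\|$ lies in a fixed segment of length at most $1$. Therefore $w(\Omega)\le1+w(L)/\rho$.

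By Lemma~\ref{lem:width} and the inequality $w(L)\le w(AX)$, a large enough $C$ ensures $w(\Omega)\le\sqrt d/(4C_1K^2)$. Apply Eq.~\eqref{eq:dev} with $u=\sqrt d/(4C_1K^2)$. With the stated probability, every $v\in S$ has $\|v\|\le\rho$ or $\|v\|\le2\|Tv\|$. This proves Eq.~\eqref{eq:res}, and Eq.~\eqref{eq:goal} follows as in Thm.~\ref{thm:opt}.
\end{proof}

The second term of the minimum is the classical $M^*$ bound, and it recovers the rate of \cite[Thm.~3.2]{dx}. The first term is the new one. The objective enters only through Eq.~\eqref{eq:mult}, so it may be any convex function, as in \cite{dx}.

\section{Lower bounds on the number of rows}
\label{s:lower}

\subsection{Hard instances from cubes}
\begin{prop}
\label{prop:lower}
Let $d\ge1$ and suppose that $m:=\cd_X(4\eps)\ge100d$. There are a map $A$ with $m$ orthonormal rows and a vector $b$ such that $(P)$ is feasible and the following holds. Each $y\in\{\pm1\}^m$ is a multiplier for the objective $c=A^\top y$, and for every $T\in\R^{d\times m}$ we have
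\[\val{P_T}<\val P-\eps\theta\|A\|_F\|y\|\]
for all but a fraction $e^{-m/16}$ of these $y$.
\end{prop}
\begin{proof}
By the definition of $\cd_X$, we can choose $A$ and $b$ with $\theta AX\supset b+4\eps\theta[-1,1]^m$. For $c=A^\top y$, the left hand side of Eq.~\eqref{eq:mult} is identically $y^\top b=\val P$, so $y$ is a multiplier. Each $\xi\in[-1,1]^m\cap\ker T$ gives a feasible point $x$ of $(P_T)$ with $Ax=b-4\eps\theta\xi$. By LP duality,
\[\val P-\val{P_T}\ge4\eps\theta\max\{y^\top\xi\mid\|\xi\|_\infty\le1,\ T\xi=0\}=4\eps\theta\min_{z\in V}\|y-z\|_1,\]
where $V$ is the row space of $T$.

Define the sign of $z_i$ to be $1$ if $z_i>0$, and $-1$ otherwise. Then $\|y-z\|_1$ is at least the number of coordinates in which $y$ differs from the sign vector of $z$. Any $d+1$ coordinates satisfy a relation $\sum_i\alpha_iz_i=0$ on $V$ with some $\alpha_i>0$. This relation excludes the pattern in which $z_i>0$ exactly when $\alpha_i>0$. By the Sauer--Shelah lemma, $V$ therefore has at most $(em/d)^d$ sign vectors, and this is at most $e^{m/16}$ because $m\ge100d$.

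By Hoeffding's inequality, a uniform $y$ differs from a given sign vector in at most $m/4$ coordinates with probability at most $e^{-m/8}$. So, outside a fraction $e^{-m/16}$ of the vectors $y$, we have $\min_{z\in V}\|y-z\|_1>m/4$. Since $m=\|A\|_F\|y\|$, the claim follows.
\end{proof}

\subsection{Cubes in symmetric cones}
\begin{lem}
\label{lem:cube}
For every symmetric cone, $\cd_\B(\eps/2)\ge\Delta(\eps)/6-1/2$.
\end{lem}
\begin{proof}
In the variables $\sqrt{t_{ji}}$, Eq.~\eqref{eq:delta} maximizes a convex function over a box cut by one half-space. An optimal vertex has at most one $t_{ji}\notin\{0,\kappa_j\}$. In each block, order the $t_{ji}$ decreasingly and keep the first $s_j=\max\{1,\lfloor r_j/2\rfloor\}$. These carry at least a third of the sum. Let $m_{ji}=\lfloor t_{ji}\rfloor$ for the indices kept, and discard those with $m_{ji}=0$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have
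\[m:=\sum m_{ji}\ge\frac{\Delta(\eps)}6-\frac12,\qquad\sigma:=\sum\sqrt{\omega_jm_{ji}}\le\frac1\eps.\]
We may assume $m\ge1$.

Fix a Jordan frame $(p_{ji})_i$ in each block. If $r_j=1$, let $W_{j1}=\E_j$. Otherwise let $W_{ji}=\bigoplus_{l>s_j}V_{il}\subset\E_j$ for $i\le s_j$. Its dimension is an integer not less than $\beta_jr_j/2\ge\kappa_j-\frac12$, so it is at least $m_{ji}$. The spaces $W_{ji}$ are mutually orthogonal. Choose $m_{ji}$ orthonormal vectors in each, and let $Q:\E\to\R^m$ list the inner products with all of them.

Let $\xi\in[-1,1]^m$. Combine the chosen vectors of $W_{ji}$ with the corresponding entries of $\xi$ as coefficients, and multiply by $\sqrt{\omega_j/m_{ji}}$. This gives $z_{ji}\in W_{ji}$ with $\|z_{ji}\|^2\le\omega_j$. Define
\[x_{ji}=\begin{cases}p_{ji}+z_{ji}&\text{if }r_j=1,\\(p_{ji}+z_{ji})^2=p_{ji}+z_{ji}+z_{ji}^2&\text{if }r_j\ge2.\end{cases}\]
In the first case $x_{ji}\in[0,2]\,p_{ji}$. In the second, $\langle\un,x_{ji}\rangle=\omega_j+\|z_{ji}\|^2$. So $x_{ji}/(2\omega_j)\in\B$ in both cases. By Eq.~\eqref{eq:peirce}, $Qx_{ji}=Qp_{ji}+Qz_{ji}$. The weights $\lambda_{ji}=\sqrt{\omega_jm_{ji}}/\sigma$ add up to $1$, so $x=\sum\lambda_{ji}x_{ji}/(2\omega_j)$ lies in $\B$, and
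\[Qx=\sum\frac{\lambda_{ji}}{2\omega_j}\,Qp_{ji}+\frac\xi{2\sigma}.\]
The sum does not depend on $\xi$, and $1/(2\sigma)\ge\eps/2$. Hence $\cd_\B(\eps/2)\ge m$.
\end{proof}

\subsection{The optimal size}
Let $d^*_X(\eps)$ be the least $d\ge1$ with the following property: for all $m$ and all feasible data $A,b,\theta$, there is a distribution of $d\times m$ matrices $T$ under which, for each objective and each of its multipliers, Eq.~\eqref{eq:goal} holds with probability at least $1/2$. The distribution need not be a RP, and it may depend on $A$, $b$ and $\theta$. Dependence on $c$ has to be excluded, since the single row ${y^*}^\top$ preserves the optimal value exactly.

\begin{thm}
\label{thm:size}
For every $\eps>0$, every non-empty compact convex set $X$ and every symmetric cone, we have, with universal constants,
\[d^*_X(\eps)=\Theta\big(1+\cd_X(4\eps)\big)\qquad\text{and}\qquad d^*_\B(\eps)=\Theta\big(1+\Delta(\eps)\big).\]
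\end{thm}
\begin{proof}
The upper bounds are Thm.~\ref{thm:convex} and \ref{thm:opt}, applied to a Gaussian $T$. Suppose that $100d\le\cd_X(4\eps)$, and take $A,b$ from Prop.~\ref{prop:lower}. For any distribution of $T$, averaging over $y$ yields one objective for which Eq.~\eqref{eq:goal} holds with probability at most $e^{-m/16}<1/2$. Thus $d^*_X(\eps)>\cd_X(4\eps)/100$. Finally, Lemmas~\ref{lem:cube} and \ref{lem:delta} give
\[\cd_\B(4\eps)\ge\frac{\Delta(8\eps)}6-\frac12\ge\frac{\Delta(\eps)}{384}-\frac12.\]
Together with $d^*_X(\eps)\ge1$, this proves both lower bounds.
\end{proof}

The same order is optimal for the weaker guarantee in Eq.~\eqref{eq:old} whenever all $\omega_j\ge1$, which covers both inner products discussed above. Indeed, in the hard instances $(y,0)$ solves $(D)$ with no gap, $\max_{\|y'\|_\infty\le1}\|A^\top y'\|=\|A\|_F=\sqrt m$, and $\|b\|\le\theta$. So Eq.~\eqref{eq:old} implies Eq.~\eqref{eq:goal} with $2\eps$ on these instances, and $\Delta(2\eps)\ge\Delta(\eps)/4$.

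\section{Solution retrieval}
\label{s:retr}
Let $(P)$ be feasible with a multiplier $y^*$, and let $x_T$ solve $(P_T)$. The retrieval step of \cite{lpv} returns $\tilde x=x_T+A^+(b-Ax_T)$, where $A^+$ is the pseudoinverse. Its errors inherit the improved dependence on $d$.

\begin{cor}
Suppose that Eq.~\eqref{eq:res} holds, and let $\eta=\eps\theta\|A\|_F\|A^+\|$. Then $A\tilde x=b$, the point $\tilde x$ is within distance $\eta$ of $\theta X$, and
\[|\langle c,\tilde x\rangle-\val P|\le\eps\theta\|A\|_F\|y^*\|+\eta\|c\|.\]
For an SCP, moreover, $\lambda_{\min}(\tilde x)\ge-\eta/\sqrt{\min_j\omega_j}$.
\end{cor}
\begin{proof}
Since $b-Ax_T$ lies in the range of $A$, we have $A\tilde x=b$. Eq.~\eqref{eq:res} gives $\|\tilde x-x_T\|\le\eta$. The bound on the objective then follows from Eq.~\eqref{eq:goal} and the Cauchy--Schwarz inequality. For an SCP, every eigenvalue of $\tilde x-x_T$ is at most $\eta'=\eta/\sqrt{\min_j\omega_j}$ in absolute value. Hence $\tilde x+\eta'\un\succeq x_T\succeq0$.
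\end{proof}

\end{document}
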